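\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{An elementary convergence proof of the inexact PAM method\\
for Wasserstein barycenters with unknown supports}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Wasserstein barycenter with $m$ free support points is obtained by minimizing a
nonconvex cubic polynomial over a polyhedron. Qian and Pan proposed an inexact proximal
alternating minimization (iPAM) method for this problem and showed that its iterates have
finite length and converge to a critical point. Their proof relies on the
Kurdyka--{\L}ojasiewicz theorem for semialgebraic functions and on the abstract
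convergence theory built on it. We give a short, self-contained proof that uses neither.
The one inequality needed from that theory is proved directly, with the explicit exponent
$1-2^{-m}$, by sorting the weights of the barycenter and completing a square. The
level-set assumption of the original theorem is not required.
\end{abstract}

\section{Introduction}\label{sec1}

Images and documents are often represented by finitely supported probability
distributions. To cluster such data under the Wasserstein distance, as in D2-clustering
\cite{LW08}, one repeatedly computes a barycenter whose weights and support points are
both unknown. The objective is convex in the transport plans and convex in the support
points, but not jointly convex, so it is usually minimized by updating the two blocks in
turn \cite{CD14}.

Qian and Pan \cite{QP18} added proximal terms to both updates and allowed a relative
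error in the first one. Their main theorem \cite[Theorem 1]{QP18} asserts that, if a
certain level set is bounded, the iterates have finite length and converge to a critical
point. That every cluster point is critical is easy to show for methods of this type (see
\cite{LML26} for a recent instance with fixed weights). The difficulty lies in the finite
length. It is handled in \cite{QP18} by two general results: the theorem that
semialgebraic functions have the Kurdyka--{\L}ojasiewicz (KL) property \cite{BDL07}, and
the convergence analysis of Attouch, Bolte and Svaiter \cite{ABS13}. The KL property is
also the basis of the convergence results for related clustering and quantization
algorithms in \cite{STV18,PCP24}. We know of no earlier proof of the theorem that avoids
semialgebraic geometry. In particular, the exponent $1/2$ known for quadratic functions
on polyhedra \cite{LP18} is not available here: it can fail when a weight tends to zero
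(Example \ref{ex}).

The contribution of this paper is a proof of the full theorem, without the level-set
assumption, from calculus and the fact that a polytope has finitely many vertices. The
new step is Lemma \ref{key}. We sort the weights and split the support points into heavy
and light ones. The heavy points are controlled by strong convexity. The light points are
controlled by their total mass, through a linear inequality that only has to be checked
at vertices. Each split bounds one weight in terms of the square of the next, and
chaining these $m$ bounds gives an inequality of {\L}ojasiewicz type.

The other steps are known in substance, and we prove them in full. Lemmas \ref{descent}
and \ref{residual} are versions of the descent and subgradient estimates in
\cite[Section 4]{QP18}. The final summation is the discrete form of {\L}ojasiewicz's
length argument, as in \cite{AB09,ABS13,BST14}. Tracking the face exposed by a gradient
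is familiar from Burke and Mor\'e \cite{BM94}, and a reduction of KL inequalities to
polyhedral cells is used in \cite{CPQ26}. The vertex estimate is a simple relative of
Hoffman's error bound \cite{Hof52}. Exponents that are halved repeatedly also occur in
the error bounds of Wang and Pang \cite{WP94} for convex quadratic systems. None of these
results is invoked below.

Section \ref{sec2} fixes the notation, and Section \ref{sec3} recalls the model and the
algorithm. Section \ref{sec4} contains the proof, and Section \ref{sec5} concludes.

\section{Notation and preliminaries}\label{sec2}

Vectors, matrices and tuples of them carry the Euclidean (Frobenius) inner product and
norm. The vector of ones in $\mathbb{R}^n$ is $e_n$, and $\Delta$ is the unit simplex of
$\mathbb{R}^m$. The indicator function $\delta_S$ equals $0$ on the set $S$ and $+\infty$
elsewhere.

A \emph{critical point} of a function is a point at which its limiting subdifferential
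contains $0$. If $h$ is smooth and $S$ is closed and convex, the subdifferential of
$h+\delta_S$ at $u\in S$ is the sum of $\nabla h(u)$ and the normal cone to $S$ at $u$
\cite[Exercises 8.8 and 8.14]{RW98}. So $u\in S$ is critical exactly when
\begin{equation}\label{crit}
 \langle\nabla h(u),u'-u\rangle\ge 0\quad\text{for all }u'\in S.
\end{equation}

A \emph{face} of a nonempty polytope is the set of minimizers of a linear function over
it. Each face is the convex hull of the vertices that it contains. In particular, there
are finitely many faces.

\section{Inexact PAM method for computing W-barycenter}\label{sec3}

\subsection{The barycenter model}

For $t=1,\ldots,N$, we are given a distribution with support points
$a^t_1,\ldots,a^t_{n_t}\in\mathbb{R}^d$ and probability vector $b^t$. The unknowns are
the support points $x=(x_1;\ldots;x_m)\in\mathbb{R}^{md}$ of the barycenter, its weights
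$w\in\mathbb{R}^m$, and the transport plans $\mathcal{Z}=[Z^1\ \cdots\ Z^N]$ with
$Z^t\in\mathbb{R}^{m\times n_t}$. The pair $y=(\mathcal{Z},w)$ ranges over the nonempty
polytope
\[
 \Omega:=\big\{(\mathcal{Z},w)\ \big|\ \mathcal{Z}\ge0,\ w\in\Delta,\
 Z^te_{n_t}=w,\ (Z^t)^{\top}e_m=b^t\ \text{for all }t\big\}.
\]
We write $w_i(y)$ for the $i$th weight of $y$. The problem is to minimize
$\Psi(y,x):=f(y,x)+\delta_\Omega(y)$, where
\[
 f(y,x):=\sum_{i=1}^m f_i(y,x_i),\qquad
 f_i(y,x_i):=\frac1N\sum_{t=1}^N\sum_{j=1}^{n_t}Z^t_{ij}\|x_i-a^t_j\|^2 .
\]
Each $f_i$ is linear in $y$. For $y\in\Omega$ we have
$N^{-1}\sum_{t,j}Z^t_{ij}=w_i(y)$. Hence $f_i(y,\cdot)$ vanishes identically if
$w_i(y)=0$, and in every case it is a nonnegative quadratic with Hessian $2w_i(y)I$, so
that
\begin{equation}\label{taylor}
 f_i(y,x_i)-f_i(y,\bar x_i)
 =\langle\nabla_{x_i}f(y,x),x_i-\bar x_i\rangle-w_i(y)\|x_i-\bar x_i\|^2
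 \quad\text{for all }x,\bar x .
\end{equation}

\subsection{The iPAM method}

\begin{algo}[iPAM \cite{QP18}]\label{alg}
Take $\alpha_0>\underline\alpha>0$, $\rho_0>\underline\rho>0$ and any starting point
$(y^0,x^0)$. For $k=0,1,\ldots$, compute
\begin{align}
 y^{k+1}&=\argmin_{y\in\Omega}\Big\{f(y,x^k)-\langle\zeta^k,y\rangle
          +\frac{\alpha_k}{2}\|y-y^k\|^2\Big\},\label{ystep}\\
 x^{k+1}&=\argmin_{x\in\mathbb{R}^{md}}\Big\{f(y^{k+1},x)
          +\frac{\rho_k}{2}\|x-x^k\|^2\Big\},\label{xstep}
\end{align}
where the error $\zeta^k$ satisfies
\begin{equation}\label{err}
 \|\zeta^k\|\le\frac{\alpha_k}{4}\|y^{k+1}-y^k\|,
\end{equation}
and then pick $\alpha_{k+1}\in[\underline\alpha,\alpha_k]$ and
$\rho_{k+1}\in[\underline\rho,\rho_k]$.
\end{algo}

\begin{remark}
In \cite{QP18} the error $\zeta^k=(\Xi^k,\xi^k)$ is required to satisfy
$\|\Xi^k\|\le\frac{\gamma_k}{2}\|\mathcal{Z}^{k+1}-\mathcal{Z}^k\|$ and
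$\|\xi^k\|\le\frac{\gamma_k}{2}\|w^{k+1}-w^k\|$ with $0\le\gamma_k\le\alpha_k/2$. These
conditions imply \eqref{err}, so Algorithm \ref{alg} covers every sequence considered
there.
\end{remark}

\section{Convergence analysis of Algorithm \ref{alg}}\label{sec4}

Fix a sequence $U^k:=(y^k,x^k)$ generated by Algorithm \ref{alg}, and put
$D_k:=\|U^k-U^{k-1}\|$. Let $R$ be the largest of the norms $\|x^0_i\|$ and $\|a^t_j\|$,
and let
\[
 B:=\{x\in\mathbb{R}^{md}\mid \|x_i\|\le R\ \text{for all }i\},\qquad p:=2^m .
\]
The polynomials $f_i$ are Lipschitz on the compact set $\Omega\times B$. A
\emph{constant} is a positive number that depends only on the problem data, on
$\alpha_0,\underline\alpha,\rho_0,\underline\rho$ and on $U^0$. We write $a\lesssim b$ if
$a\le Cb$ for a constant $C$.

We begin with boundedness and descent.

\begin{lemma}\label{descent}
All $x^k$ lie in $B$, and $D_{k+1}^2\lesssim f(U^k)-f(U^{k+1})$ for $k\ge1$.
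\end{lemma}

\begin{proof}
The optimality condition of \eqref{xstep} is
\begin{equation}\label{xopt}
 \nabla_xf(U^{k+1})=\rho_k(x^k-x^{k+1}).
\end{equation}
Its $i$th block reads
$(\rho_k+2w_i^{k+1})x_i^{k+1}=\rho_kx_i^k+\frac2N\sum_{t,j}Z^{t,k+1}_{ij}a^t_j$. So
$x_i^{k+1}$ is a convex combination of $x_i^k$ and the points $a^t_j$, and the first claim
follows by induction. For $k\ge1$ we have $y^k\in\Omega$. Comparing $y^{k+1}$ with $y^k$
in \eqref{ystep} and $x^{k+1}$ with $x^k$ in \eqref{xstep}, and using \eqref{err}, we get
\[
 f(U^k)-f(U^{k+1})\ge\frac{\underline\alpha}{4}\|y^{k+1}-y^k\|^2
 +\frac{\underline\rho}{2}\|x^{k+1}-x^k\|^2.\qedhere
\]
\end{proof}

The next lemma says that $U^k$ is almost critical, and that $y^k$ lies in a face on which
$f(\cdot,x^k)$ is almost constant.

\begin{lemma}\label{residual}
There are a constant $L$ and, for each $k\ge1$, a face $G_k$ of $\Omega$ containing $y^k$
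such that
\begin{itemize}
 \item[(i)] $\|\nabla_xf(U^k)\|\le LD_k$, and $f(v,x^k)-f(U^k)\ge-LD_k$ for all
            $v\in\Omega$;
 \item[(ii)] $|f(v,x^k)-f(U^k)|\le LD_k$ for all $v\in G_k$.
\end{itemize}
\end{lemma}

\begin{proof}
The gradient bound follows from \eqref{xopt}. By the optimality condition of
\eqref{ystep}, $y^k$ minimizes over $\Omega$ the linear function
\[
 \phi_k(v):=f(v,x^{k-1})+\langle\alpha_{k-1}(y^k-y^{k-1})-\zeta^{k-1},v\rangle .
\]
Let $G_k$ be the set of all its minimizers, so that $\phi_k(v)-\phi_k(y^k)$ is
nonnegative on $\Omega$ and zero on $G_k$. By \eqref{err} and the Lipschitz continuity of
$f$, we have $|\phi_k(v)-f(v,x^k)|\lesssim D_k$ for all $v\in\Omega$. This gives the other
two bounds.
\end{proof}

We now prove the inequality that takes the place of the KL theorem.

\begin{lemma}\label{key}
Let $G$ be a face of $\Omega$, and let $\bar x\in B$ and $\bar f\in\mathbb{R}$ satisfy
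$f(v,\bar x)=\bar f$ for all $v\in G$. Suppose that $y\in G$, $x\in B$ and $r\ge0$ satisfy
\[
 \|\nabla_xf(y,x)\|\le r\qquad\text{and}\qquad
 f(v,x)\le f(y,x)+r\quad\text{for all }v\in G .
\]
If $\eta:=f(y,x)-\bar f\ge0$, then $\eta^{1-1/p}\lesssim r$.
\end{lemma}

\begin{proof}
We may assume $\eta>0$. Since $\eta=f(y,x)-f(y,\bar x)$, summing \eqref{taylor} over all
$i$ gives the crude bound $\eta\le r\|x-\bar x\|\lesssim r$. Number the support points so
that the weights $w_i:=w_i(y)$ satisfy $w_1\ge\cdots\ge w_m$, and put $w_{m+1}:=0$ and
$q_l:=w_l+r$. We claim that, for a constant $K$,
\begin{equation}\label{square}
 \eta\,q_l\le Kq_{l+1}^2\qquad(l=1,\ldots,m).
\end{equation}
This suffices. Indeed, \eqref{square} says that $Kq_l/\eta\le(Kq_{l+1}/\eta)^2$. As
$q_1\ge1/m$ and $q_{m+1}=r$, these $m$ inequalities give $K/(m\eta)\le(Kr/\eta)^p$, that
is, $\eta^{p-1}\le mK^{p-1}r^p$.

To prove \eqref{square}, fix $l$ and split $f(v,x)-f(v,\bar x)$ into the two linear
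functions
\[
 H(v):=\sum_{i\le l}\big[f_i(v,x_i)-f_i(v,\bar x_i)\big],\qquad
 T(v):=\sum_{i>l}\big[f_i(v,x_i)-f_i(v,\bar x_i)\big].
\]
Let $s:=\big(\sum_{i\le l}\|x_i-\bar x_i\|^2\big)^{1/2}$. For the heavy points,
\eqref{taylor} gives
\begin{equation}\label{heavy}
 H(y)\le rs-w_ls^2 .
\end{equation}
For the light points, note that $|H(v)|\lesssim s$ on $\Omega$ by Lipschitz continuity.
Hence, for $v\in G$,
\[
 T(v)=f(v,x)-\bar f-H(v)\le\eta+r+|H(v)|\lesssim r+s .
\]
Let $\kappa$ be the smallest positive weight occurring at any vertex of $\Omega$. At a
vertex $v\in G$, either $\sum_{i>l}w_i(v)\ge\kappa$, or $w_i(v)=0$ for all $i>l$ and then
$T(v)=0$. In both cases
\[
 T(v)\lesssim(r+s)\sum_{i>l}w_i(v).
\]
Both sides are linear in $v$, so the same inequality holds on all of $G$. Taking $v=y$,
we obtain
\begin{equation}\label{light}
 T(y)\lesssim(r+s)\,w_{l+1}.
\end{equation}
Since $\eta=H(y)+T(y)$, adding \eqref{heavy} and \eqref{light} gives
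$\eta\le Cq_{l+1}^2+Cq_{l+1}s-w_ls^2$ for a constant $C$. Multiply by $w_l\in[0,1]$ and
complete the square:
\[
 \eta\,w_l\le Cq_{l+1}^2+Cq_{l+1}(w_ls)-(w_ls)^2\le(C+C^2/4)\,q_{l+1}^2 .
\]
Adding $\eta r\lesssim r^2\le q_{l+1}^2$ proves \eqref{square}.
\end{proof}

The three lemmas yield the convergence theorem.

\begin{theorem}\label{main}
Every sequence $\{U^k\}$ generated by Algorithm \ref{alg} has the following properties.
\begin{itemize}
 \item[(i)] Its length is finite: $\sum_{k=1}^\infty\|U^{k+1}-U^k\|<\infty$.
 \item[(ii)] It converges to a critical point $\widehat U=(\widehat y,\widehat x)$ of
             $\Psi$.
\end{itemize}
\end{theorem}

\begin{proof}
{\bf(i)} By Lemma \ref{descent}, the nonnegative numbers $f(U^k)$, $k\ge1$, decrease to a
limit $\bar f$, and $D_k\to0$. Put $\theta_k:=(f(U^k)-\bar f)^{1/p}$.

As $\Omega$ has finitely many faces, there is a $k_0\ge1$ such that each face $G_k$ with
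$k\ge k_0$ occurs infinitely often in the sequence $G_1,G_2,\ldots$. Fix $k\ge k_0$, and
choose indices $\nu\to\infty$ with $G_\nu=G_k$ along which $x^\nu$ converges to some
$\bar x\in B$. Passing to the limit in Lemma \ref{residual}(ii) along these indices, we
find that $f(v,\bar x)=\bar f$ for all $v\in G_k$. So Lemma \ref{key} applies with
$G=G_k$, $(y,x)=U^k$ and $r=LD_k$. Its constant does not depend on $G$ or $\bar x$, and
therefore
\begin{equation}\label{loj}
 \theta_k^{p-1}\lesssim D_k\qquad(k\ge k_0).
\end{equation}
Together with Lemma \ref{descent}, this gives
\[
 D_{k+1}^2\lesssim\theta_k^p-\theta_{k+1}^p
 \le p\,\theta_k^{p-1}(\theta_k-\theta_{k+1})
 \lesssim D_k(\theta_k-\theta_{k+1}).
\]
By the arithmetic--geometric mean inequality,
$2D_{k+1}\le D_k+C(\theta_k-\theta_{k+1})$ for a constant $C$. Summing and cancelling the
common terms, we obtain
\begin{equation}\label{tail}
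 \sum_{j=k+1}^{k'}D_j\le D_k+C\theta_k\qquad(k'>k\ge k_0).
\end{equation}
Letting $k'\to\infty$ proves (i).

{\bf(ii)} By (i), $U^k$ converges to some $\widehat U\in\Omega\times B$. In the limit,
Lemma \ref{residual}(i) gives $\nabla_xf(\widehat U)=0$ and
$f(v,\widehat x)\ge f(\widehat y,\widehat x)$ for all $v\in\Omega$. Since $f$ is linear in
its first argument, this is \eqref{crit} for $h=f$ and $S=\Omega\times\mathbb{R}^{md}$.
\end{proof}

The remark and the example below are not part of the proof.

\begin{remark}
{\bf(a)} Theorem 1 of \cite{QP18} has the same conclusions and assumes in addition that
$\{U\mid f(U)\le f(U^0)\}$ is bounded. Read literally, this never holds, because $f$ does
not depend on $w$. The purpose of the assumption there is to bound $\{x^k\}$, and Lemma
\ref{descent} shows that this is automatic. Theorem \ref{main} thus contains the original
theorem however the assumption is read.

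{\bf(b)} For $m\ge2$, the explicit exponent gives the rate
$\|U^k-\widehat U\|=O(k^{-1/(2^m-2)})$, by the type of argument used in \cite{AB09}. Let
$S_k:=\sum_{j>k}D_j\ge\|U^k-\widehat U\|$. For large $k$, \eqref{loj} and \eqref{tail}
give $S_k^{p-1}\lesssim D_k$. Summing this over the indices $k+1,\ldots,2k$ yields
$kS_{2k}^{p-1}\lesssim S_k$. So $\sigma_k:=k^{1/(p-2)}S_k$ satisfies
$\sigma_{2k}^{p-1}\lesssim\sigma_k$, and it stays bounded when a large $k$ is doubled
repeatedly. As $S_k$ is nonincreasing, the whole sequence $\{\sigma_k\}$ is bounded.
\end{remark}

\begin{example}\label{ex}
Vanishing weights are a real obstacle. Let $N=1$, $d=2$ and $m=3$, and put mass $1/4$ at
each of $(\pm1,0)$ and $(\pm3,0)$. For $\tau\in[0,1]$ set
\[
 x_1=-x_2=(2+\tau,0),\qquad x_3=\big(0,\sqrt{2\tau+\tau^2}\,\big),\qquad
 \lambda=\frac{\tau}{2+2\tau}.
\]
Let $y$ assign mass $\lambda$ of each of $(\pm1,0)$ to $x_3$, and all other mass to the
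nearer of $x_1$ and $x_2$. All mass goes to a nearest support point, so $y$ minimizes
$f(\cdot,x)$ over $\Omega$. At $U_\tau:=(y,x)$ we have $f=1+\tau^2$,
$\nabla_{x_1}f=\nabla_{x_2}f=0$ and $\nabla_{x_3}f=4\lambda x_3$. Hence
\[
 \Psi(U_\tau)-\Psi(U_0)=\tau^2,\qquad
 {\rm dist}(0,\partial\Psi(U_\tau))=O(\tau^{3/2}).
\]
So the KL inequality $(\Psi(U)-\Psi(U_0))^{\beta}\le C\,{\rm dist}(0,\partial\Psi(U))$
fails near $U_0$ for every $\beta<3/4$.
\end{example}

\section{Conclusions}\label{sec5}

We have proved by elementary means that the iPAM iterates have finite length and converge
to a critical point from any starting point. The semialgebraic KL theorem is replaced by
the inequality \eqref{square} between consecutive weights. The resulting exponent
$1-2^{-m}$ does not depend on the dimension, or on the number and sizes of the input
distributions. Example \ref{ex} shows that it cannot in general be lowered to $1/2$; we
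have not determined its best value for each $m$.

\end{document}
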